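\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}

\begin{document}
\title{Predicting Signs from Paths: Networks Where\\ Recursive Majority Succeeds and Every Weighted Vote Fails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the edge sign prediction problem, the nodes of a network form two hidden clusters. Each edge reports whether its endpoints agree, and is wrong independently with probability $q$. To compare two nodes $s,t$, Tsourakakis et al.~\cite{source} analyze a recursive majority over paths. In their experiments they use logistic regression on path signs instead. We show that, in the worst case, no choice of simple paths and weights lets the second method match the first.

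Fix a degree $D$ and a small $\gamma>0$, and let $\delta=1-2q$. We construct series-parallel networks on $n$ nodes where recursive majority errs with probability at most $\exp(-n^c)$ whenever $\delta\ge\gamma$. Here $c=c(\gamma,D)>0$. Yet for uniformly random clusters and any $\delta\le 1-\gamma$, no weighted vote of simple $s$--$t$ paths has accuracy above $\frac12+n^{-c}$. The same bound holds for every Boolean function of $n^c$ fixed polynomial inequalities of degree $D$ in the signs of all edges, simple cycles and simple $s$--$t$ paths. The number of inequalities is optimal up to the value of $c$. The proof shows that on these networks independent noise can be rewritten as the work of an adversary who corrupts a small fraction of the votes at each node of a hidden tree.
\end{abstract}

\section{Introduction}

Balance theory suggests a way to guess whether two people are friends or enemies: multiply the signs along a path between them. When signs are noisy one needs many paths, and a rule for combining them. Tsourakakis, Mitzenmacher, Larsen, B{\l}asiok, Lawson, Nakkiran and Nakos~\cite{source} use two such rules. Their path-based algorithm builds a series-parallel subgraph between the two nodes and evaluates it by recursive majority. Their classifier, motivated by that algorithm, adds counts of positive and negative paths to the logistic regression of Leskovec et al.~\cite{lhk}. They use edge-disjoint paths of lengths three and four, and they propose trying other classifiers.

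We ask how far the second approach can be improved. We give the classifier every simple path of every length, a separate real weight for each path, and full knowledge of the network and of the noise rate.

\spara{Model.} We use the noise model of~\cite{source} on a given simple graph $G=(V,E)$ with $n$ nodes and two terminals $s,t$. The clustering $\sigma:V\to\{\pm1\}$ is uniformly random. For each edge $e=uv$ we observe
\[
Y_e=\sigma(u)\sigma(v)\eta_e ,
\]
where the $\eta_e\in\{\pm1\}$ are independent of each other and of $\sigma$, and have mean $\delta=1-2q$. We call $\delta$ the \emph{bias}. The \emph{accuracy} of a predictor is the probability that it outputs $b=\sigma(s)\sigma(t)$.

A \emph{feature} is a product $Y_P=\prod_{e\in P}Y_e$, where $P$ is a simple $s$--$t$ path, a simple cycle, or a single edge. A \emph{test of degree $D$} is an inequality $p>0$, where $p$ is a real polynomial of degree at most $D$ in the features. A \emph{$(T,D)$-classifier} is a Boolean function of the outcomes of at most $T$ such tests. The tests and the function may depend on $G,s,t,\delta$, but they are fixed before $Y$ is seen. We do not bound the coefficients, the number of terms, or the running time.

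A \emph{weighted vote} predicts $+1$ when $w_0+\sum_P w_PY_P>0$, the sum being over simple $s$--$t$ paths. It is a $(1,1)$-classifier. Logistic regression with fixed coefficients on the 27 features of~\cite{source} is a $(1,2)$-classifier, because path counts and signed degrees are linear and triad counts are quadratic. It remains one if we add counts over any further families of simple $s$--$t$ paths chosen without looking at the signs. The model also contains kernel machines of degree $D$, weighted ensembles of arbitrarily many depth-$D$ decision trees on individual features, and arbitrary circuits whose first layer consists of $T$ linear threshold gates.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\begin{problem}
Suppose that recursive majority predicts $b$ on some network. Must a $(T,D)$-classifier with small $T$ and $D$ beat random guessing on that network, at least when it is given much less noise?
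\end{problem}}}
\end{center}

\spara{Main results.} The answer is no, for any constant gap between the two noise rates.

\begin{theorem}\label{thm:main}
For every $0<\gamma<\frac12$ and integer $D\ge1$ there are $c>0$ and two-terminal series-parallel networks, with arbitrarily large numbers of nodes $n$, such that the following hold.
\begin{itemize}
\item[(a)] If $\delta\ge\gamma$, then recursive majority, which runs in linear time, errs with probability at most $\exp(-n^c)$.
\item[(b)] If $\delta\le1-\gamma$, then every $(n^c,D)$-classifier has accuracy at most $\frac12+n^{-c}$.
\end{itemize}
All nodes other than $s,t$ have degree bounded in terms of $\gamma$ and $D$.
\end{theorem}

For example, there are networks on which recursive majority is almost always right when 49\% of the signs are corrupted, while every weighted vote is asymptotically no better than a coin when 1\% are corrupted. Only the exponent in the number of tests can be improved. A series-parallel graph has fewer than $2n$ edges, so every predictor on it is a $(2n,1)$-classifier.

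Letting $\gamma\to0$ and $D\to\infty$, and choosing at each step a network with $n^c\ge D$, gives one family for all noise rates.

\begin{corollary}
There is a sequence of series-parallel networks on which, for every fixed $0<q<\frac12$ and every fixed $T,D$, recursive majority has accuracy $1-o(1)$ and the best $(T,D)$-classifier has accuracy $\frac12+o(1)$.
\end{corollary}

Such a separation needs long paths. If all paths have length at most $\ell$, a vote loses only a factor $O(\sqrt\ell)$ in the bias. This is a routine consequence of known tools.

\begin{proposition}\label{prop:short}
Suppose that all simple $s$--$t$ paths have at most $\ell$ edges, and that some predictor has accuracy $\frac12+a>\frac12$ at bias $\delta$. Then at any bias $\delta'>0$ some weighted vote errs with probability at most $\big(e^{\ell(\delta/\delta')^2}-1\big)/(4a^2)$.
\end{proposition}

Theorem~\ref{thm:main} concerns networks built for the purpose, and we make no attempt to optimize $c$. It does not address the random query graphs or the datasets of~\cite{source}.

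\section{Related Work}

\spara{Predicting signs with noisy queries.} Leskovec et al.~\cite{lhk} introduced degree and triad features, and Chiang et al.~\cite{chiang} added longer cycles. Work on noisy same-cluster queries~\cite{ms,source,pz} studies how many queries are needed. Abbe and Boix~\cite[Theorem 3.6]{ab} limit all predictors on a given network: $\E\big[\E[b\mid Y]^2\big]$ is at most the probability that $s$ and $t$ are connected when each edge is kept independently with probability $\delta^2$. Information-theoretic bounds cannot separate two predictors that see the same data. We know of no earlier separation like Theorem~\ref{thm:main} in this model, even for a single weighted vote at the same noise rate.

\spara{Where votes suffice.} For binary symmetric broadcasting on an arbitrary tree, Evans, Kenyon, Peres and Schulman~\cite{ekps} show that a weighted majority attains the reconstruction threshold. Weighted sums over paths also work at small noise on grids of dimension at least three~\cite{ammss}. Theorem~\ref{thm:main} shows that no analogue of the tree result holds for series-parallel networks, even with an arbitrary constant loss in the bias.

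\spara{Where simple estimators fail.} The closest work is on other broadcast models. Mossel~\cite{mossel} and Mossel and Peres~\cite{mp} give channels for which the root can be reconstructed, but not from the census of the leaves. Koehler and Mossel~\cite{km} show that, when the second eigenvalue of the channel is zero, even polynomials of polynomial degree are uncorrelated with the root. Moitra, Mossel and Sandon~\cite{mms} study the circuit complexity of reconstruction. Moitra, Perry and Wein~\cite{mpw} show that an adversary can break majority while recursive majority survives. The separations for linear estimators in this line of work change the channel or add an adversary. We keep independent binary symmetric noise, and find a process of the zero-eigenvalue kind hidden inside it.

\spara{Techniques.} Lemma~\ref{lem:compose} is the familiar fact that secret sharing schemes, or dual witnesses for threshold degree, compose; compare~\cite{km,sherstov}. Lemma~\ref{lem:fool} adapts the method of regularity and invariance for threshold functions~\cite{moo,dgjsv,dstw,gowz}. Our variables do not have bounded independence, so we give a full proof. The main new step is the reduction from independent noise in Lemma~\ref{lem:reduce}.

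\section{Proposed Construction}\label{sec:construction}

\spara{The networks.} Let $m$ be odd and $k\ge1$. The network $G_0$ is a single edge. Given $G_\ell$, define:
\begin{itemize}
\item a \emph{branch} is an edge, a copy of $G_\ell$, and another edge, in series;
\item a \emph{bundle} is $m$ branches in parallel;
\item $G_{\ell+1}$ is $k$ bundles in series.
\end{itemize}
The two outer edges of a branch are its \emph{links}. The product of their noise variables is its \emph{branch bit}. The $km$ copies of $G_\ell$ are the \emph{children} of $G_{\ell+1}$. The word \emph{copy} always refers to this recursive definition, and every copy has a left and a right terminal. For $k=1$ we obtain two trees joined at their leaves, as in~\cite{source}.

The network $N_j$ of Theorem~\ref{thm:main} consists of $3^j$ copies of $G_{2jh}$ in parallel between $s$ and $t$, where $h$ is a constant chosen below. It is simple and series-parallel, its inner nodes have degree at most $2m$, and $\log n=\Theta(j)$.

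\spara{Parameters.} Choose an odd integer $M\ge3$ so large that
\[
\delta_*:=\sqrt{1-2/M}\ \ge\ 1-\gamma,\qquad
\alpha:=(1/M)^{1/M}(1-1/M)^{1-1/M}\ \ge\ e^{-\gamma^6/4}.
\]
Let $h=h(M,D)$ be given by Lemma~\ref{lem:sparse}. For an odd multiple $m$ of $M$, put
\[
B=m^h,\qquad \eps_0=\frac1{48B^3},\qquad k=\big\lceil 4(M+1)\,\eps_0^{-3}\alpha^{-m}\big\rceil .
\]
Since $h$ does not depend on $m$, we have $k\le m^{O(1)}e^{m\gamma^6/4}$. Fix $m$ so large that
\begin{equation}\label{eq:m}
k\,e^{-m\gamma^6/2}\le (1-\gamma)/2 .
\end{equation}
All these parameters depend only on $\gamma$ and $D$. Only $j$ grows.

\spara{Recursive majority, Theorem~\ref{thm:main}(a).} For each piece of the network we estimate the product of the labels of its two terminals. An edge $e$ returns $Y_e$. A series composition returns the product of the estimates of its parts, and a parallel composition returns their majority. For $k=1$ this is the rule of~\cite{source}.

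\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix $\sigma$. We show by induction that the estimate for $G_\ell$ errs with probability at most $(1-\gamma)/2$. This holds for $\ell=0$. If it holds for $\ell$, then the branches of a bundle are correct independently, each with probability at least $(1+\gamma^3)/2$. By Hoeffding's inequality the bundle errs with probability at most $e^{-m\gamma^6/2}$. A union bound over the $k$ bundles and~\eqref{eq:m} complete the induction. By Hoeffding's inequality again, the last majority errs with probability at most $\exp(-3^j\gamma^2/2)$, and $3^j=n^{\Omega(1)}$.
\end{proof}

\spara{The lower bound, Theorem~\ref{thm:main}(b).} A second moment calculation cannot prove this part. On $G_1$, the sum of all path signs factors over the bundles. Its correlation with $b$ is exponentially small in $k$, but its sign is exactly the output of recursive majority. We have to control the distribution of a vote, whatever its weights.

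We first allow an adversary to negate at most one edge below each node of an $M$-ary tree. By weakening the correct subtrees and leaving the incorrect one intact, the adversary can make each leaf unbiased. Next we find this adversary in the noise. The number $k$ is small enough that a series of $k$ bundles rarely contains a wrong majority. It is also large enough that each pattern the adversary needs occurs many times by chance, so inserting one more at a random position hardly changes the law of the noise. We insert patterns recursively and condition on all the other noise. The classifier then becomes a function of low-degree tests on the leaves of the adversary's tree, and an invariance principle shows that it cannot find the root.

\section{Analysis}

\subsection{An adversary on a tree}

Given signs on the edges of a rooted tree, the \emph{leaf vector} $\xi$ assigns to each leaf the product of the signs on its path from the root. For a set $S$ of leaves, write $\xi_S=\prod_{a\in S}\xi_a$. A random vector is \emph{symmetric} if it has the same law as its negative.

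\begin{lemma}\label{lem:compose}
Suppose that the internal nodes of a finite rooted tree independently draw vectors of signs for the edges to their children. Call a node \emph{balanced} if each of its signs has mean zero. If every root-to-leaf path contains at least $r$ balanced internal nodes, then $\E\xi_S=0$ whenever $|S|$ is odd and less than $3^r$. Hence the restriction of $\xi$ to any set of fewer than $3^r$ leaves is symmetric.
\end{lemma}

\begin{proof}
We use induction on the height. For $r=0$ there is nothing to prove. For a child $u$ of the root, let $x_u$ be the sign of its edge, $S_u$ the part of $S$ in its subtree, and $\xi^u$ the leaf vector of that subtree. The set $U=\{u:|S_u|\text{ is odd}\}$ has odd size, and
\[
\E\xi_S=\E\Big[\prod_{u\in U}x_u\Big]\prod_u\E\,\xi^u_{S_u}.
\]
If the root is not balanced, the factor of any $u\in U$ vanishes by induction. If it is balanced and $|U|=1$, the first factor vanishes. If it is balanced and $|U|\ge3$, then some $u\in U$ has $|S_u|<3^{r-1}$, and its factor vanishes by induction. The last claim holds because a law on a cube is determined by its moments.
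\end{proof}

A signing of the complete $M$-ary tree is \emph{sparse} if every node has at most one negative edge to its children.

\begin{lemma}\label{lem:sparse}
There are $h=h(M,D)$ and a random sparse signing of the $M$-ary tree of height $h$ such that $\E\xi_S=0$ whenever $|S|$ is odd and at most $4D$.
\end{lemma}

\begin{proof}
If every internal node of a tree of height $g$ independently negates the edge to a uniformly random child, then every leaf has mean $(1-2/M)^g$. Call this the weakening signing, and choose $g$ with $(M-1)(1-2/M)^g<1$.

In the tree of height $g+1$, negate the edge to a uniformly random child of the root. Keep the subtree of that child positive, and use the weakening signing in the other subtrees. Every leaf now has mean
\[
\frac{(M-1)(1-2/M)^g-1}{M}<0 .
\]
A suitable mixture with the all-positive signing therefore gives every leaf mean zero. Stack $r$ layers of independent copies of this mixture, where $3^r>4D$. The result is sparse. Apply Lemma~\ref{lem:compose}, viewing each copy as one balanced node.
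\end{proof}

We write $\nu$ for the law of the leaf vector in Lemma~\ref{lem:sparse}.

\subsection{Finding the adversary in independent noise}

At bias $\delta_*$, each branch bit is negative with probability $1/M$. Let $\mu$ be the resulting product law of the $m$ branch bits of a bundle. Identify the $M$ children of a tree node with the residue classes modulo $M$. A \emph{pattern} is a vector in $\{\pm1\}^m$ that is either all positive, or negative exactly on one residue class. There are $M+1$ patterns, and each pattern $x$ has $\mu(x)\ge\alpha^m$. A sparse signing assigns a pattern to every internal node.

\begin{lemma}\label{lem:plant}
There is a joint law for an index $I\in[k]$ and vectors $(x_i)_{i\ne I}$ in $\{\pm1\}^m$ with the following property. For every pattern $x$, setting $x_I=x$ produces a sequence $(x_1,\dots,x_k)$ whose density with respect to $\mu^{\otimes k}$ is everywhere at most $1/(1-2\eps_0)$.
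\end{lemma}

\begin{proof}
Choose $I$ uniformly and draw the other $k-1$ vectors independently from $\mu$. Condition on the event that every pattern $x$ occurs among them at most $(1+\eps_0)k\mu(x)-1$ times. Since $\eps_0k\mu(x)\ge2$, Chebyshev's inequality shows that this event fails with probability at most $4(M+1)/(\eps_0^2k\alpha^m)\le\eps_0$.

Now insert $x$. A sequence that can arise contains $x$ in some number $r\le(1+\eps_0)k\mu(x)$ of positions, and $I$ must be one of these. Its density is thus at most
\[
\frac{r}{k\mu(x)(1-\eps_0)}\le\frac{1+\eps_0}{1-\eps_0}\le\frac1{1-2\eps_0}. \qedhere
\]
\end{proof}

The law in Lemma~\ref{lem:plant} does not depend on $x$. We can therefore reveal $I$ and all the other bundles without revealing anything about the inserted pattern.

An \emph{$L$-symmetric source} is a finite family of random \emph{blocks} $Z_v=\beta_v\xi_v$ of the following form. The vectors $\xi_v$ are independent with law $\nu$. The family of signs $(\beta_v)$ is independent of these vectors, and its restriction to any set of at most $L$ indices is symmetric.

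\begin{lemma}\label{lem:reduce}
Let $\delta\le\delta_*$. The pair $(b,Y)$ on $N_j$ can be generated together with side information $\mathcal S$, independent of $b$, so that the following holds with probability at least $1-2^{-j}$ over $\mathcal S$. Conditionally on $\mathcal S$, there is a $(3^j-1)$-symmetric source $Z$, independent of $b$, such that every feature is a fixed sign times a monomial of degree at most two in the coordinates of $bZ$.
\end{lemma}

\begin{proof}
Noise of bias $\delta$ is the product of independent noises of biases $\delta_*$ and $\delta/\delta_*$. Including the second factor in $\mathcal S$ only multiplies each feature by a fixed sign. So assume $\delta=\delta_*$.

\spara{Step 1: one stage.} A \emph{stage} is a copy $H$ of $G_{ih}$ with $1\le i\le2j$. It \emph{owns} the links of its top $h$ levels, that is, those outside its copies of $G_{(i-1)h}$. Every link is owned by exactly one stage.

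Consider the following experiment for the noise on the links owned by $H$. Draw a sparse signing as in Lemma~\ref{lem:sparse}, and \emph{visit} $H$ at the root of the $M$-ary tree. To visit a copy at an internal tree node $u$, use a fresh sample from Lemma~\ref{lem:plant} to choose a bundle and to set the branch bits of the other bundles. Give the chosen bundle the pattern of $u$. Then, for each $a\in[m]$, visit the child in branch $a$ of the chosen bundle at the child $a\bmod M$ of $u$. After $h$ levels we reach $B$ copies of $G_{(i-1)h}$, the \emph{successors} of $H$. Each is associated with a leaf of the $M$-ary tree. All remaining branch bits of the top $h$ levels are drawn from their true law. Finally, the noise on the two links of each branch is drawn from its true conditional law given the branch bit.

Fix the signing. Given the chosen bundle and the branch bits of a visited copy, its children are independent, and only the $m$ visited children deviate from the true law. Induction on the levels and Lemma~\ref{lem:plant} thus bound the density of the experiment's noise, with respect to the true law, by
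\[
(1-2\eps_0)^{-(1+m+\dots+m^{h-1})}\le\frac1{1-f},\qquad f:=2\eps_0B=\frac1{24B^2}.
\]
The bound survives averaging over the signing. Hence the true law is \emph{exactly} a mixture of the experiment, with weight $1-f$, and some other law, with weight $f$. Call the stage \emph{good} in the first case and \emph{bad} in the second. In a bad stage, define the $B$ successors by always choosing the first bundle.

\spara{Step 2: the side information.} Sample all stages independently in this way, and sample the noise on the copies of $G_0$ independently. This generates $\eta$ with its true law.

A \emph{chain} is a sequence of $2j$ stages that starts at one of the $3^j$ top copies and passes to a successor at each step. Index a chain by its top copy and its sequence of choices in $[B]$. Along a chain with a given index, the stages are bad independently with probability $f$. The probability that some chain has at least $j$ bad stages is therefore at most
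\[
3^jB^{2j}2^{2j}f^j=2^{-j}.
\]
Assume that this does not happen. Call the first $j+1$ good stages of each chain \emph{active}, and call the last of these \emph{final}.

Let $\mathcal S$ record which stages are good, all chosen bundles, and all noise except that on the links of the chosen bundles owned by active stages. In the experiment of Step 1, the signing is independent of the choice of bundles and of the noise on the links of all other bundles. So, given $\mathcal S$, the leaf vectors of the active stages are independent with law $\nu$.

\spara{Step 3: moving the hidden signs.} To \emph{switch} a node is to negate all edges incident to it. Two signings of $N_j$ are \emph{equivalent} if they differ by switching nodes other than $s,t$. To \emph{twist} a copy by $\beta\in\{\pm1\}$ is to multiply by $\beta$ those of its edges that meet its right terminal. We use two facts.
\begin{itemize}
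\item[(i)] Twisting a copy $H$ of $G_\ell$, $\ell\ge1$, by $-1$ is equivalent to twisting by $-1$ all $m$ children in any one of its bundles. To see this, switch the right terminals of these children and all nodes of the later bundles, except the right terminal of $H$.
\item[(ii)] Negating either link of a branch is equivalent to twisting the copy in that branch by $-1$. For the right link, switch the right terminal of the copy. For the left link, switch all its other nodes.
\end{itemize}

The observation $Y$ is equivalent to $\eta$ with every top copy twisted by $b$. We move these twists down the chains. By (i), a twist by $\beta$ on a bad stage becomes a twist by $\beta$ on each successor. In an active stage we also use (ii) to make all links of its chosen bundles positive. A twist by $\beta$ then becomes a twist by $\beta\xi_a$ on each successor associated with leaf $a$, where $\xi$ is the leaf vector of the stage. We stop at the successors of the final stages, which we call \emph{frontier copies}.

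Let $b\beta_v$ be the twist that arrives at the final stage $v$, and let $\xi_v$ be the leaf vector of $v$. Consider the tree formed by the chains, cut at the final stages and joined under a common root. The vector $(\beta_v)$ is its leaf vector, and every root-to-leaf path has $j$ balanced internal nodes. By Lemma~\ref{lem:compose}, $Z=(\beta_v\xi_v)_v$ is a $(3^j-1)$-symmetric source.

We have shown that $Y$ is equivalent to a signing $Y'$ that is determined by $\mathcal S$, except that each frontier copy is twisted by one coordinate of $bZ$. Because $\sigma$ is uniform, $Y$ is uniform in its equivalence class, given that class and $b$. We may therefore regenerate $Y$ from $Y'$ by switching an independent, uniformly random set of inner nodes. Add this set to $\mathcal S$.

\spara{Step 4: the features.} It remains to check that each feature uses edges of at most two frontier copies. This is clear for a single edge. Any two frontier copies lie in different parts of one parallel composition. A simple $s$--$t$ path uses at most one part of each parallel composition, so it meets at most one frontier copy. The same holds for a simple path between the terminals of such a part. A simple cycle that uses two parts of a parallel composition consists of one terminal-to-terminal path in each. It therefore meets at most two frontier copies.
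\end{proof}

\subsection{Failure of threshold tests}

The following lemma, proved at the end of this subsection, completes the argument.

\begin{lemma}\label{lem:fool}
Let $d=2D$. There is a constant $A=A(\nu,d)$ with the following property. Let $T\ge1$ and $0<\eps\le\frac12$, and let $Z$ be an $L$-symmetric source with $L\ge(T/\eps)^A$. If $F$ is a $\{0,1\}$-valued function of $T$ tests $p_i>0$, where each $p_i$ is a polynomial of degree at most $d$ in the coordinates of $Z$, then
\[
|\E F(Z)-\E F(-Z)|\le A\eps .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Condition on a value of $\mathcal S$ for which the conclusion of Lemma~\ref{lem:reduce} holds. A $(T,D)$-classifier then outputs $+1$ exactly when $F(bZ)=1$, for some $F$ as in Lemma~\ref{lem:fool}. Its conditional accuracy is $\frac12+\frac12(\E F(Z)-\E F(-Z))$. Take $T=1/\eps=\lfloor3^{j/(3A)}\rfloor$. For large $j$ we have $(T/\eps)^A\le3^j-1$, so the overall accuracy is at most $\frac12+A\eps+2^{-j}$. Since $\log n=\Theta(j)$, the theorem follows for a small enough $c$ and all large $j$.
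\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fool}]
Implicit constants depend only on $\nu$ and $d$. We will construct a $[0,1]$-valued function $g$, computed by a decision tree that reads at most $(T/\eps)^{O(1)}$ blocks, such that for \emph{every} fixed vector $\beta$,
\begin{equation}\label{eq:g}
\big|\E[F(Z)\mid\beta]-\E[g(Z)\mid\beta]\big|=O(\eps).
\end{equation}
This suffices. For large $A$, the function $g$ is a sum of functions of at most $L$ blocks each, so $\E g(Z)=\E g(-Z)$. We then apply~\eqref{eq:g} to $\beta$ and $-\beta$ and average. From now on $\beta$ is fixed, so the blocks are independent. The definition of $g$ will not involve $\beta$.

\spara{Step 1: a common basis.} Let $\xi\sim\nu$. By Lemma~\ref{lem:sparse}, $\xi$ and $-\xi$ have the same moments up to order $2d$. They thus define the same semidefinite inner product on polynomials of degree at most $d$, and a polynomial of norm zero vanishes on both supports. Choose an orthonormal basis $1,\phi_1,\dots,\phi_R$ modulo such polynomials, and let $\phi=(\phi_1,\dots,\phi_R)$.

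On all possible values of the blocks, each $p_i$ has the form $p=\sum_{|S|\le d}p_S$, where $p_S$ is a linear combination of products $\prod_{v\in S}\phi_{r_v}(Z_v)$. Let $\|p_S\|^2$ be the sum of the squares of its coefficients. The quantities
\[
\E p=p_\emptyset,\qquad \Var\,p=\sum_{S\ne\emptyset}\|p_S\|^2,\qquad \Inf_v(p):=\sum_{S\ni v}\|p_S\|^2
\]
do not depend on $\beta$, and $I(p):=\sum_v\Inf_v(p)\le d\,\Var\,p$. Fixing the value of a block gives another polynomial of this form.

There is a constant $K$ such that all polynomials of this form satisfy
\begin{equation}\label{eq:hyper}
\E p^4\le K(\E p^2)^2,
\end{equation}
even if some of the vectors $\phi(Z_v)$ are replaced by independent standard Gaussian vectors. We recall the standard induction on the number of blocks. Choose $K_0$ with $\E\langle X,w\rangle^4\le K_0|w|^4$ for all $w$, where $X$ is $\phi(\xi)$, $\phi(-\xi)$ or Gaussian. Write $p=a+\langle X,w\rangle$, where $X$ belongs to one block and $a,w$ depend on the others. The entries of $w$ involve at most $d-1$ blocks per term. Using $4|a||y|^3\le2a^2y^2+2y^4$, we get
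\[
\E p^4\le\E a^4+8\,\E a^2|w|^2+3K_0\,\E|w|^4 .
\]
Let $\Lambda=\max(16,3K_0)$. By induction and Minkowski's inequality, $\E a^4\le\Lambda^d(\E a^2)^2$ and $\E|w|^4\le\Lambda^{d-1}(\E|w|^2)^2$. Cauchy--Schwarz for the middle term now gives~\eqref{eq:hyper} with $K=\Lambda^d$.

\spara{Step 2: reading the influential blocks.} Put $\kappa=\eps/T$, $\lambda=\kappa^d$ and $\tau=\kappa^{6d+6}$. We read blocks one at a time, substituting their values into all the $p_i$. As soon as $\Var\,p_i\le\kappa(\E p_i)^2$, we declare test $i$ \emph{settled} for good, and freeze its outcome to that of $\E p_i>0$. While some unsettled test $i$ and some block $v$ satisfy $\Inf_v(p_i)>\tau\Var\,p_i$, we take the first such pair, read $Z_v$, and \emph{charge} the step to $i$. By Chebyshev's inequality at the times of settling, some frozen outcome is wrong with probability at most $T\kappa=\eps$.

Let $N=\lceil(d/\tau)\ln(256Kd/\kappa)\rceil$. We claim that, given any history, the probability that more than $N$ further steps are charged to a given test $i$ is at most $1-1/(8K)$. We may assume that $i$ is unsettled. Scale its current polynomial $p$ so that $\E p^2=1$. Reading a block $v$ lowers $I(p)$ in expectation by exactly $\Inf_v(p)$. In a step charged to $i$, this is at least $\tau I(p)/d$. Thus the current value of $I$, multiplied by $(1-\tau/d)^{-1}$ for every charge to $i$, is a nonnegative supermartingale.

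Let $\mathcal A$ be the event that an $N$-th further charge occurs, and let $p'$ be the polynomial just after it. Optional stopping gives
\[
\E[\mathbf 1_{\mathcal A}\Var\,p']\le de^{-\tau N/d}\le\frac{\kappa}{256K}.
\]
By~\eqref{eq:hyper} and the Paley--Zygmund inequality, $|p(Z)|>\frac12$ with probability at least $1/(4K)$. Suppose that this happens, that $\mathcal A$ occurs, and that $i$ is still unsettled after the $N$-th charge. Then either $|p(Z)-\E p'|>\frac14$ or $\Var\,p'>\kappa/16$. By the Chebyshev and Markov inequalities, each of these occurs together with $\mathcal A$ with probability at most $1/(16K)$. So with probability at least $1/(8K)$ there is no further charge beyond the $N$-th, which proves the claim.

Apply the claim $J=\lceil8K\ln(1/\kappa)\rceil$ times and take a union bound over the tests. With probability at least $1-\eps$, the procedure stops within $TNJ=(T/\eps)^{O(1)}$ steps. If it does not, we abort and set $g=0$.

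\spara{Step 3: replacing the other blocks by Gaussians.} Condition on a history at which the procedure stops. Each unsettled polynomial has positive variance. Scale it to variance one, so that its influences are at most $\tau$ and sum to at most $d$. Let $F^*$ be $F$ with the frozen outcomes substituted.

Choose smooth $\chi,\psi:\mathbb R\to[0,1]$ whose $r$-th derivatives are $O(\lambda^{-r})$ for $r\le3$, as follows. The function $\chi$ is $0$ on $(-\infty,0]$ and $1$ on $[\lambda,\infty)$. The function $\psi$ is $1$ on $[-\lambda,\lambda]$ and $0$ outside $[-2\lambda,2\lambda]$. Let $\Psi$ be the multilinear extension of the Boolean function defining $F^*$, evaluated at the numbers $\chi(p_i)$, and let $\Phi=\sum_i\psi(p_i)$. In both, $i$ ranges over the unsettled tests. Then $|F^*-\Psi|\le\Phi$. As functions of the $p_i$, both $\Psi$ and $\Phi$ have third partial derivatives $O(\lambda^{-3})$.

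Replace the unread vectors $\phi(Z_v)$ by standard Gaussian vectors, one at a time. At the step for $v$, write $p_i=a_i+u_i$, where $a_i$ does not involve block $v$ and $u_i$ is linear in its vector. Then $\E u_i^2=\Inf_v(p_i)$. In the Taylor expansion about $(a_i)$, the terms of order at most two have the same expectation before and after the replacement. By~\eqref{eq:hyper}, the remainder contributes at most
\[
O(\lambda^{-3})\,\E\Big(\sum_i|u_i|\Big)^3\le O(\lambda^{-3}T^2)\sum_i\Inf_v(p_i)^{3/2}.
\]
Summing over $v$, the expectations of $\Psi$ and $\Phi$ change by $O(\lambda^{-3}T^3\sqrt\tau)=O(\eps)$.

The Carbery--Wright inequality~\cite{cw} states that a polynomial $p$ of degree at most $d$ in independent standard Gaussians, with $\E p^2\ge1$, satisfies $\Pr[|p|\le x]\le Cd\,x^{1/d}$ for all $x>0$ and an absolute constant $C$. Hence the Gaussian expectation of $\Phi$ is $O(T\lambda^{1/d})=O(\eps)$. Define $g$ to be the Gaussian expectation of $\Psi$. It depends only on the blocks that were read, and it is within $O(\eps)$ of the conditional expectation of $F^*$. Adding the two failure probabilities from Step 2 proves~\eqref{eq:g}.
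\end{proof}

\subsection{Short paths}

\begin{proof}[Proof of Proposition~\ref{prop:short}]
Keep each edge independently with probability $\delta^2$, and let $\theta$ be the probability that $s$ and $t$ are connected. At bias $\delta$ we have $\E|\E[b\mid Y]|\ge2a$, so the bound of Abbe and Boix gives $\theta\ge4a^2$. Condition on connection, and let $\pi$ be the law of the first surviving simple $s$--$t$ path in some fixed order. Then $\Pr_{P\sim\pi}[S\subseteq P]\le\delta^{2|S|}/\theta$ for every edge set $S$.

At bias $\delta'$, the vote $W=\sum_P\pi(P)(\delta')^{-|P|}Y_P$ satisfies $\E[bW]=1$. For independent $P,P'\sim\pi$,
\[
\E W^2=\E\,(\delta')^{-2|P\cap P'|}=\E\sum_{S\subseteq P\cap P'}\big((\delta')^{-2}-1\big)^{|S|}\le1+\frac{(1+(\delta/\delta')^2)^\ell-1}{\theta}.
\]
Chebyshev's inequality for $bW$ finishes the proof.
\end{proof}

\section{Conclusion}

On general networks, the recursion in the algorithm of~\cite{source} cannot be replaced by more paths, longer paths, better weights, or a polynomial kernel of fixed degree. The restriction to simple paths is needed. Switching an inner node leaves the output of recursive majority unchanged, and switching a terminal negates it. Its Fourier expansion is therefore supported on edge sets whose odd-degree nodes are exactly $s$ and $t$. Each such set consists of the edges used an odd number of times by some $s$--$t$ walk, so recursive majority is a weighted vote of walks.

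Two questions remain. Does Theorem~\ref{thm:main} hold for $n^c$ tests chosen adaptively, or for tests of degree $n^c$? And does every weighted vote of simple paths also fail between distant nodes of the two-dimensional grid, where prediction is possible at small noise~\cite{ammss}?

\end{document}
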